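# Finite-Sample Optimality of Annealed SARSA with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

SARSA with linear function approximation is known to converge when its policy improvement operator has a small Lipschitz constant. That condition keeps the policy far from greedy, and the quality of the policy that SARSA finds has remained an open problem. We prove that SARSA finds a near-optimal policy if it uses a suitable Lipschitz operator whose temperature is lowered slowly. The update is the original one, with a single trajectory, a policy improvement at every step, and no projection. With high probability, the policy at time $t$ is as good as the best $\epsilon$-soft policy up to $\tilde O(t^{-1/2})$ plus a multiple of the approximation error. With exact features, $\epsilon$ can be sent to zero and SARSA converges to $Q^*$. The constants contain a factor $\exp(O(\sqrt{H\log|\mathcal A|}))$, where $H=1/(1-\gamma)$. They become polynomial for the softmax policy when an entropy term is added to the target. We also prove two converse results. Without annealing, $\epsilon$-greedy SARSA can cycle forever on a three-state problem in which the features represent the value of every policy. Moreover, a smooth operator that is nearly greedy and always locally stable must have a Lipschitz constant exponential in $\sqrt H$.

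## 1 Introduction

SARSA [17] learns an action-value function while acting nearly greedily with respect to its current estimate. With a lookup table, it converges to the optimal action-value function under any exploration scheme that becomes greedy in the limit and keeps trying every action [19]. Sutton [20] asked what can be assured about the quality of its solution once the table is replaced by linear features.

The existing theory for general features concerns convergence rather than quality. Perkins and Precup [16] and Melo, Meyn and Ribeiro [14] proved convergence when the policy is a Lipschitz function of the weights with a small constant. Zou, Xu and Liang [24] obtained the rate $\tilde O(1/t)$ under such a condition. With bounded weights, however, a small Lipschitz constant leaves the policy almost unable to respond to what has been learned [23]. The concluding discussion of [24] names the performance of the resulting policy as an important open problem.

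In this paper we give a performance guarantee, in a regime where the Lipschitz constant grows with time. The starting observation is that the operator need not vary slowly with the action values. It is enough that it varies slowly with the *logarithm* of their differences. Such an operator can be arbitrarily close to greedy, and its fixed point has a basin of attraction of known size. SARSA can therefore start at a high temperature and follow the fixed point as the temperature falls.

### 1.1 Contributions

**Performance guarantee for SARSA.** Theorem 1 bounds the loss of the behavior policy at every time and from every state, for arbitrary features and any discount factor. Theorem 2 gives convergence to $Q^*$ when the approximation error vanishes. To our knowledge, these are the first optimality guarantees for SARSA with general linear features and a policy improvement at every step.

**Polynomial bounds for soft SARSA.** Theorem 3 gives the same guarantees for the softmax policy with an entropy term in the target. The dependence on the horizon is then polynomial.

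**Converse results.** Theorem 4 shows that annealing cannot be omitted, so the tabular theorem of [19] fails even with exact features. Theorem 5 gives the sharp threshold for local stability of a smooth operator. It shows that the exponential range of scales in our operator is unavoidable.

### 1.2 Related Work

**Linear SARSA.** Fixed points exist for continuous operators [6]. Gordon [9] proved convergence to a region when the policy is frozen during each episode. Zhang, Tachet des Combes and Laroche [23] gave a rate of convergence to a region for projected SARSA with any Lipschitz constant and small rewards. These works, like [14, 16, 24], do not bound the loss of the policy.

**Quality of fixed points.** Van Roy [21] bounded the loss at on-policy fixed points for state aggregation. For general features, representing $Q^*$ alone does not exclude bad fixed points [8, 15]. In Theorem 4 every policy is represented, and the failure is a cycle.

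**Other control algorithms.** Performance bounds are known for methods that separate evaluation from improvement, such as approximate policy iteration [1, 12] and Q-learning with target networks [4, 22]. SARSA has one weight vector and one time scale, so those arguments do not apply to it.

**Techniques.** Property (P1) below is a local relative of the conditions imposed on the features and behavior policy for Q-learning in [5, 14]. Here it holds by the design of the operator. Following a path of solutions is the classical continuation method, used for policy mirror descent in [13]. A decreasing temperature already appears in the experiments of [17]. We also use the telescoping of temporal differences [18], the drift method of [10], and a standard perturbation argument for differential inclusions [3].

## 2 Preliminaries

### 2.1 Markov Decision Process

The MDP has a Borel state space $\mathcal X$, a finite action set $\mathcal A$ with $|\mathcal A|\ge2$, a transition kernel $\mathsf P$, rewards $r(x,a)\in[0,1]$, and a discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$ and $(\mathsf Pf)(x,a)=\int f(y)\,\mathsf P(dy|x,a)$. The action-value function of a policy $\pi$ is $Q^\pi$.

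A policy, possibly history dependent, is *$\epsilon$-soft* if it always gives each action probability at least $\epsilon/|\mathcal A|$. Let $Q^*_\epsilon$ be the optimal action-value function among such policies. It is the fixed point of
$$Q\mapsto r+\gamma\mathsf P\big[(1-\epsilon)\max_aQ(\cdot,a)+\epsilon\operatorname{mean}_aQ(\cdot,a)\big].$$
This is the function that tabular $\epsilon$-greedy SARSA learns, and $Q_0^*=Q^*$.

### 2.2 Linear Function Approximation

Let $Q_\theta=\phi^T\theta$, where $\phi:\mathcal X\times\mathcal A\to\mathbb R^N$ and $\|\phi\|_2\le1$. Write $\phi_t=\phi(X_t,A_t)$. The *excitation time* $M(\epsilon)$ is the least integer $M$ such that
$$\mathbb E\Big[\sum_{t=1}^M\phi_t\phi_t^T\ \Big|\ X_0=x,A_0=a\Big]\succeq I\tag{1}$$
for every $(x,a)$ and every $\epsilon$-soft policy. It is nonincreasing in $\epsilon$.

**Assumption 1.** $M(1)<\infty$.

This assumption involves only the uniformly random policy. It holds if that policy is uniformly ergodic and the features are linearly independent under its stationary distribution, as part (b) of the next lemma shows.

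**Lemma 1.** (a) For $\epsilon>0$, $M(\epsilon)\le\lceil\epsilon^{-M(1)}\rceil M(1)$.

(b) Suppose every stationary $\epsilon$-soft policy $\pi$ has an invariant state distribution $\mathsf P_\pi$ such that $\sum_{t\ge0}d_{TV}(\mathbb P(X_t\in\cdot\,|X_0=x),\mathsf P_\pi)\le t_{\rm mix}$ for all $x$, and $\mathbb E[\phi\phi^T]\succeq\omega I$ in stationarity. Then $M(\epsilon)\le\lceil(1+2t_{\rm mix})/\omega\rceil$.

## 3 Finite-Sample Analysis for Annealed SARSA

### 3.1 Annealed SARSA with Linear Function Approximation

We first define the policy improvement operator. Put
$$D=\lceil\log_2|\mathcal A|\rceil,\qquad L=6\sqrt{DH},\qquad \Lambda=3De^L .$$
For a temperature $\tau>0$, let $u=\tau/D$, $\sigma=e^{-L}u$, and
$$\ell(y)=\frac1L\log\frac{u+y}{\sigma+y},\qquad y\ge0.\tag{2}$$
The function $\ell$ decreases from $1$ to $0$. Between $\sigma$ and $u$ it is roughly linear in $\log y$.

Arrange the actions as the leaves of a binary tree of depth $D$. Given $q\in\mathbb R^{\mathcal A}$, leaf $a$ has value $q_a$. If the values of the two children of a node differ by $y\ge 0$, the worse child gets weight $\ell(y)^2/2$ and the better child gets the remaining weight. The value of the node is the weighted average.

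Let $\Gamma_\tau(q)(a)$ be the product of the weights on the path from the root to $a$. The root has value $F_\tau(q)=\langle\Gamma_\tau(q),q\rangle$. Computing $\Gamma_\tau(q)$ takes $O(|\mathcal A|)$ operations. We set $F_0(q)=\max_aq_a$. For a distribution $p$ on $\mathcal A$, write $\|e\|_p^2=\sum_ap_ae_a^2$.

**Lemma 2.** Let $\beta=1+\frac1{2H}$. Then:

- **(P1)** $|F_\tau(q)-F_\tau(q')|\le\beta\|q-q'\|_{\Gamma_\tau(q)}$ whenever $\|q-q'\|_\infty\le\tau/\Lambda$.
- **(P2)** $|F_\tau(q)-F_{\tau'}(q)|\le|\tau-\tau'|$ for $\tau,\tau'\ge0$.
- **(P3)** $\min_aq_a\le F_\tau(q)\le\langle\Gamma_\tau(q),q\rangle$.

The essential property is (P1). It measures the change in the backup by the errors of the actions that are actually played.

We add uniform exploration by setting $\Gamma_{\tau,\epsilon}=(1-\epsilon)\Gamma_\tau+\epsilon\,\mathrm{Unif}$ and $F_{\tau,\epsilon}=(1-\epsilon)F_\tau+\epsilon\operatorname{mean}$. Time is divided into consecutive blocks $k=0,1,\dots$ of lengths $B_k$. The three tuning parameters are constant within a block, while the weights and the policy change at every step.

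> **Algorithm 1: Annealed SARSA**
>
> **Initialization:** $\theta_0$, $X_0$, $A_0$, and a schedule $(B_k,\alpha_k,\tau_k,\epsilon_k)_{k\ge0}$.
>
> **Method:** for $t=0,1,\dots$, with $k$ the block containing $t$:
> 1. Policy improvement: $\pi_t(\cdot|x)=\Gamma_{\tau_k,\epsilon_k}(Q_{\theta_t}(x,\cdot))$.
> 2. Observe $r(X_t,A_t)$ and $X_{t+1}$, and draw $A_{t+1}\sim\pi_t(\cdot|X_{t+1})$.
> 3. $\Delta_t=r(X_t,A_t)+\gamma\phi_{t+1}^T\theta_t-\phi_t^T\theta_t$.
> 4. $\theta_{t+1}=\theta_t+\alpha_k\Delta_t\phi_t$.

Define $\mathbf T_{\tau,\epsilon}Q=r+\gamma\mathsf PF_{\tau,\epsilon}(Q)$, where $F_{\tau,\epsilon}$ is applied at each state.

**Lemma 3.** $F_{\tau,\epsilon}$ satisfies (P1) with $\Gamma_{\tau,\epsilon}$ in place of $\Gamma_\tau$. The operator $\mathbf T_{\tau,\epsilon}$ is a sup-norm contraction with modulus $\gamma\beta\le1-\frac1{2H}$. Its fixed point $Q_{\tau,\epsilon}$ takes values in $[0,H]$, equals $Q^*_\epsilon$ at $\tau=0$, and satisfies
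$$\|Q_{\tau,\epsilon}-Q_{\tau',\epsilon'}\|_\infty\le2H\big(|\tau-\tau'|+H|\epsilon-\epsilon'|\big).\tag{3}$$

We measure the approximation error by
$$\zeta=\sup_{\tau>0,\ \epsilon\in[0,1]}\ \inf_\theta\|Q_{\tau,\epsilon}-Q_\theta\|_\infty.\tag{4}$$
Each $Q_{\tau,\epsilon}$ is the action-value function of the stationary policy $\Gamma_{\tau,\epsilon}(Q_{\tau,\epsilon})$. Hence $\zeta$ is at most the all-policy error $\sup_\pi\inf_\theta\|Q^\pi-Q_\theta\|_\infty$ used in [12]. In particular, $\zeta=0$ in linear MDPs [11]. Any upper bound may be used in place of $\zeta$ below.

### 3.2 Finite-Sample Analysis

Throughout, $c=10^{-6}$ and $\delta\in(0,1)$. We have not tried to optimize constants.

Fix $\epsilon\in(0,1]$ and an integer $M\ge M(\epsilon)$. Put
$$B=\lceil4H\rceil M,\qquad R=4(\|\theta_0\|_2+H\sqrt M),\qquad \bar\alpha=\Lambda H\sqrt M/c,\qquad \psi(n)=\frac{\log(n/\delta)}n .$$
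Let $k_0\ge3$ be the least integer with $\psi(k_0)\le c/(4\bar\alpha B^2)$. Use $B_k=B$, $\epsilon_k=\epsilon$, and
$$\alpha_k=\frac{\bar\alpha}{k+k_0},\qquad \tau_k=\Lambda\max\Big\{R\sqrt{\frac{\psi(k+k_0)}{\psi(k_0)}},\ \frac{HM\zeta}c\Big\}.\tag{5}$$

**Theorem 1.** Under Assumption 1, run Algorithm 1 from any $\theta_0$ with the schedule (5). With probability at least $1-\delta$, for all $t\ge1$, both $\|Q_{\theta_t}-Q^*_\epsilon\|_\infty$ and $\|Q^{\pi_t}-Q^*_\epsilon\|_\infty$ are at most
$$C\,\Lambda^{3/2}RH^3M^{7/4}\sqrt{\frac{\log((t+k_0)/\delta)}t}\ +\ C\,\Lambda H^2M\zeta,$$
where $C$ is an absolute constant.

When $\zeta=0$, the squared error is $O(\log t/t)$. Up to logarithms this is the rate of [24], and the limit is now optimal among $\epsilon$-soft policies. By (3), $Q^*_\epsilon$ is within $2H^2\epsilon$ of $Q^*$.

The policy is Lipschitz in $\theta$ with constant at most $D\Lambda/\tau_k$. The floor in (5) therefore asks that the Lipschitz constant times the *approximation error* be small. The condition of [24] asks this of the Lipschitz constant times the *size of the rewards and weights*.

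**Theorem 2.** Suppose Assumption 1 holds and $\zeta=0$. There is a deterministic schedule, depending only on $\gamma$, $|\mathcal A|$, $\|\theta_0\|_2$, $\delta$ and $M(\cdot)$, such that with probability at least $1-\delta$,
$$\|Q_{\theta_t}-Q^*\|_\infty\to0\qquad\text{and}\qquad\|Q^{\pi_t}-Q^*\|_\infty\to0 .$$

### 3.3 Outline of Technical Proof of Theorems 1 and 2

Both theorems follow from a statement about general schedules. Write $\rho_k=\tau_k/\Lambda$ and $\lambda_k=\log((k+3)/\delta)$.

**Proposition 1.** Let $\tau_k>0$ and $\epsilon_k$ be nonincreasing. Let $M_k\ge M(\epsilon_k)$ be nondecreasing integers, and let $B_k=\lceil4H\rceil M_k$. Suppose that for all $k$,
$$\rho_0\ge4(\|\theta_0\|_2+H\sqrt{M_0}),\qquad \rho_k\ge HM_k\zeta/c,\tag{S1}$$
$$\alpha_kB_k^2(1+H/\rho_k)^2\lambda_k\le c,\tag{S2}$$
$$(\tau_k-\tau_{k+1})+H(\epsilon_k-\epsilon_{k+1})\le\frac{c\,\alpha_k\rho_k}{H\sqrt{M_0}}.\tag{S3}$$
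Then with probability at least $1-\delta$, for every $k$ and every $t$ in block $k$,
$$\|Q_{\theta_t}-Q^*_{\epsilon_k}\|_\infty\le4H\tau_k,\qquad \|Q^{\pi_t}-Q^*_{\epsilon_k}\|_\infty\le8H\tau_k.$$

*Proof sketch.* The full proof is in Appendices A and B.

**Step 1. A moving target.** We choose weights $\theta_k^*$ that approximate $Q_{\tau_k,\epsilon_k}$. Property (P1) applies in the ball of radius $\rho_k$ around $\theta_k^*$. By (S1), $\theta_0$ lies well inside the first ball.

**Step 2. Drift inside the ball.** By (P1), the error in the bootstrap target is controlled by the error at $(X_{t+1},A_{t+1})$. This is the pair that SARSA corrects next, so the terms telescope along the trajectory. What remains is a negative drift, by (1). The Lipschitz constant of the policy does not enter.

**Step 3. Staying inside.** The drift dominates the noise by (S2), and it dominates the motion of the ball by (S3). An exponential supermartingale shows that the iterate is unlikely ever to leave.

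**Step 4. Performance.** Inside the ball, the Bellman residual is $O(\rho_k)$ at every state. This bounds the loss of $\pi_t$. ∎

## 4 Finite-Sample Analysis for Soft SARSA

The factor $e^L$ in $\Lambda$ disappears if the target may be changed slightly. With $u=\tau/D$, take
$$\Gamma_\tau(q)(a)\propto e^{q_a/u},\qquad F_\tau(q)=u\log\operatorname{mean}_ae^{q_a/u},\qquad \Lambda=2D\sqrt H.\tag{6}$$
This is the softmax policy with the mellowmax backup [2], as in regularized MDPs [7]. *Soft SARSA* is Algorithm 1 with this policy and with $\gamma K_t$ subtracted from $\Delta_t$, where
$$K_t=(1-\epsilon_k)\big(\langle\Gamma_{\tau_k}(q),q\rangle-F_{\tau_k}(q)\big),\qquad q=Q_{\theta_t}(X_{t+1},\cdot).\tag{7}$$
For (6), the bracket equals $u\,\mathrm{KL}(\Gamma_\tau(q)\,\|\,\mathrm{Unif})$. For the operator of Section 3 it is zero.

**Theorem 3.** Theorems 1 and 2 hold for soft SARSA, with $\Lambda=2D\sqrt H$ and with $\zeta$ defined by (4) for the backup (6).

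The bound of Theorem 1 is then polynomial in $H$, $M$, $\|\theta_0\|_2$ and $\log|\mathcal A|$. Again $\zeta=0$ in linear MDPs, because $Q_{\tau,\epsilon}$ has the form $r+\gamma\mathsf Pf$.

## 5 Discussion of Annealing and of the Lipschitz Constant

We first show that exact features alone do not make SARSA work.

**Theorem 4.** There is $\epsilon_0>0$ such that the following holds for all $\gamma$ sufficiently close to $1$. There are an initial vector $\theta_0$ and an MDP with three states, two actions and three features, which satisfies Assumption 1 and has every $Q^\pi$ in the span of the features, on which SARSA fails as follows.

Let the action rule choose the action with the larger estimate with probability at least $1-\epsilon_0$ whenever the two estimates differ by at least $(1-\gamma)^{3/4}$. Let the step sizes $\alpha_t$ be nonincreasing, with $\sum\alpha_t=\infty$ and with $\sum\alpha_t^2$ small enough in terms of $\gamma$ and $\delta$. Then with probability at least $1-\delta$, $\theta_t$ does not converge and
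$$\liminf_{T\to\infty}\frac{\sum_{t<T}\alpha_t\,\mathbf 1\{\text{the greedy policy of }Q_{\theta_t}\text{ is the worst policy}\}}{\sum_{t<T}\alpha_t}\ge\frac14 .$$

The theorem covers $\epsilon_t$-greedy exploration for any sequence $\epsilon_t\le\epsilon_0$. It also covers softmax and our own operator when they start at a low temperature. Theorem 2 applies to the same MDP from the same $\theta_0$.

Next we ask which operators have a locally stable fixed point. Let $\Gamma$ be a $C^1$ map from $\mathbb R^{\mathcal A}$ to strictly positive distributions, unchanged when a constant is added to $q$. Put
$$F(q)=\langle\Gamma(q),q\rangle,\qquad \chi(q)=\sum_a\frac{(\partial_aF(q))^2}{\Gamma(q)(a)},\qquad \mathbf TQ=r+\gamma\mathsf PF(Q).$$
Consider finite MDPs in which the uniform policy is irreducible, with linearly independent features. The mean SARSA update is $\bar g(\theta)=\mathbb E_{\mu_\theta}[\phi\,(\mathbf TQ_\theta-Q_\theta)]$, where $\mu_\theta$ is the stationary state-action distribution of $\Gamma(Q_\theta)$.

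**Theorem 5.** (a) If $\gamma^2\chi(q)<1$ for all $q$, then the Jacobian of $\bar g$ is negative definite at every $\theta^*$ with $\mathbf TQ_{\theta^*}=Q_{\theta^*}$.

(b) If $\gamma^2\chi(q)>1$ for some $q\in[0,1]^{\mathcal A}$, then there is an MDP, with features spanning all functions, in which $\bar g$ has a unique zero and the Jacobian there has an eigenvalue with positive real part.

(c) Let $p(y)$ be the probability of the first action at $q=(y,0,\dots,0)$. Suppose the hypothesis of (b) fails, and $p(s)-p(-s)\ge\frac12$ for some $s\in(0,1]$. Then the Lipschitz constant of $p$ is at least $e^{\gamma\sqrt H/6}/(8s)$.

For softmax with two actions, $\chi>1.41$ when the gap is twice the temperature. So (b) applies whenever $\gamma\ge0.85$ and the temperature is at most $1/2$.

Our operator has $\chi\le\beta^2$ by (P1), so (a) applies. With two actions it satisfies $p(\tau)-p(-\tau)\ge\frac12$ and has Lipschitz constant at most $e^{6\sqrt H}/\tau$. This matches (c) up to the constant in the exponent, for $\gamma\ge1/2$. Thus an operator that both exploits and is always stable needs a *large* Lipschitz constant.

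## 6 Conclusion

We showed that SARSA with linear features finds a near-optimal policy at rate $\tilde O(t^{-1/2})$, provided that its operator varies slowly on a logarithmic scale and is cooled slowly.

The results have limits. The schedules require upper bounds on the excitation time and the approximation error. The excitation time can be exponentially large when exploration is hard. Theorem 5 concerns the mean update and is not a lower bound on sample complexity. We do not know whether $\epsilon$-greedy, or softmax without the entropy term, always succeeds when annealed slowly from the uniform policy.

---

# Supplementary Materials

Unmarked norms are Euclidean. Apart from the proof of Lemma 2, Appendices A–C use only (P1)–(P3) and $\Lambda\ge1$, and they allow the correction (7) in $\Delta_t$.

## A Useful Lemmas for Proof of Proposition 1

**Proof of Lemma 1.** (a) Over $M(1)$ steps, the law of the trajectory under an $\epsilon$-soft policy is at least $\epsilon^{M(1)}$ times its law under the uniform policy. Each such stretch therefore contributes at least $\epsilon^{M(1)}I$ to (1).

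(b) Fix a unit vector $z$ and let $f=(\phi^Tz)^2\in[0,1]$. Minimizing the $\lambda$-discounted sum of $f$ over $\epsilon$-soft policies is an MDP with finitely many actions, so it has a stationary minimizer. Its value therefore has the form $J=g/(1-\lambda)+h$, with a constant $g\ge\omega$ and $\|h\|_\infty\le t_{\rm mix}$. Any $\epsilon$-soft policy satisfies
$$\mathbb EJ(X_1)\le\mathbb E\Big[\sum_{t=1}^n\lambda^{t-1}f(X_t,A_t)+\lambda^nJ(X_{n+1})\Big].$$
Letting $\lambda\uparrow1$ gives $\mathbb E\sum_{t=1}^nf(X_t,A_t)\ge n\omega-2t_{\rm mix}$. ∎

**Proof of Lemma 2.** Property (P3) is immediate.

*Step 1: the function $\ell$.* Since $\log x\ge1-1/x$,
$$|\ell'(y)|=\frac{u-\sigma}{L(\sigma+y)(u+y)}\le\frac{\min\{1/L,\ \ell(y)\}}{\sigma+y}.\tag{8}$$
So $\ell$ is decreasing and $(\sigma+y)\ell(y)$ is nondecreasing. It follows that $\ell(y')\le2\ell(y)$ whenever $y,y'\ge0$ and $|y-y'|\le\sigma$.

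*Step 2: one node.* Let the children have values $v=(v_1,v_2)$, and put $y=v_1-v_2$. Let $p(y)$ be the weight of the first child, so the node has value $f(v)=v_2+yp(y)$. The function $p$ is $C^1$, with
$$p'(y)=\ell(|y|)\,|\ell'(|y|)|,\qquad p(y)(1-p(y))\ge\ell(|y|)^2/4.$$
Take $v'$ with $\|v-v'\|_\infty\le\sigma/2$. Write $e=v-v'$, $y'=v_1'-v_2'$ and $p=p(y)$. Then
$$f(v)-f(v')=pe_1+(1-p)e_2+\big(p(y)-p(y')\big)y'.\tag{9}$$
For $y''$ between $y$ and $y'$, we have $|y'|\le\sigma+|y''|$ and $\ell(|y''|)\le2\ell(|y|)$. With $\kappa=4/L$, (8) gives
$$|y'|\,p'(y'')\le\frac{2\ell(|y|)}L\le\kappa\sqrt{p(1-p)}.$$
Hence the last term of (9) is at most $\kappa\sqrt{p(1-p)}\,|e_1-e_2|$ in absolute value. This is $\kappa$ times the standard deviation of $e$ under $(p,1-p)$. The first two terms form the mean of $e$. By Cauchy–Schwarz,
$$|f(v)-f(v')|^2\le(1+\kappa^2)\big(pe_1^2+(1-p)e_2^2\big).\tag{10}$$

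*Step 3: (P1).* By the choice of $L$, $(1+\kappa^2)^{D/2}\le e^{2/(9H)}\le\beta\le3/2$. Let $\|q-q'\|_\infty\le\tau/\Lambda=\sigma/3$.

We claim that at a node of height $j$, the squared change in value is at most $(1+\kappa^2)^j$ times the mean of $(q_a-q'_a)^2$ over the leaves below it, weighted as prescribed by $q$. This is clear at a leaf. If it holds for the two children of a node, their values change by at most $\beta\sigma/3\le\sigma/2$. So (10) applies and proves the claim at the node. At the root, the claim is (P1).

*Step 4: (P2).* With $y=|v_1-v_2|$, we have $f(v)=\max(v_1,v_2)-y\ell(y)^2/2$. Since $\ell$ depends on $y$ and $u$ only through $y/u$, and $y\ell(y)\le u/L$, (8) gives
$$|\partial_uf|=y^2\ell|\ell'|/u\le y\ell^2/u\le1/L.$$
Also $f\to\max$ as $u\to0$. By (10), $f$ is $\sqrt{1+\kappa^2}$-Lipschitz in the sup norm locally, hence globally. Propagating through the $D$ levels, the root value changes by at most $D\beta|u-u'|/L\le|\tau-\tau'|$. ∎

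Each weight is $1/(L\sigma)$-Lipschitz in $y$, and each $y$ is $2\beta$-Lipschitz in $q$. This gives the Lipschitz constant stated after Theorem 1.

**Proof of Lemma 3.** Concavity of the square root gives
$$(1-\epsilon)\beta\|e\|_{\Gamma_\tau(q)}+\epsilon\|e\|_{\rm Unif}\le\beta\|e\|_{\Gamma_{\tau,\epsilon}(q)},$$
which proves the first claim. So $F_{\tau,\epsilon}$ is $\beta$-Lipschitz in the sup norm locally, hence globally. The same is clear for $\tau=0$. By (P3), $\mathbf T_{\tau,\epsilon}$ preserves the set of $[0,H]$-valued functions. For $q\in[0,H]^{\mathcal A}$, (P2) gives $|F_{\tau,\epsilon}(q)-F_{\tau',\epsilon'}(q)|\le|\tau-\tau'|+H|\epsilon-\epsilon'|$. Dividing by $1-\gamma\beta\ge1/(2H)$ yields (3). ∎

From now on assume the hypotheses of Proposition 1, and write $Q_{(k)}=Q_{\tau_k,\epsilon_k}$.

**Lemma 4.** There are deterministic vectors $\theta_k^*$ such that
$$\|\theta_k^*\|\le H\sqrt{M_0},\qquad \|Q_{\theta_k^*}-Q_{(k)}\|_\infty\le\eta:=2\sqrt{M_0}\,\zeta,\qquad \|\theta^*_{k+1}-\theta^*_k\|\le2c\alpha_k\rho_k.$$

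*Proof.* Let $\mu$ be the average law of $(X_t,A_t)$ over $1\le t\le M_0$, under the uniform policy from a fixed start. By (1), $\Sigma=\mathbb E_\mu[\phi\phi^T]\succeq I/M_0$. The least-squares map $\Pi f=\Sigma^{-1}\mathbb E_\mu[\phi f]$ is linear, satisfies $\Pi Q_\theta=\theta$, and obeys
$$\|\Pi f\|^2/M_0\le\mathbb E_\mu(\phi^T\Pi f)^2\le\|f\|_\infty^2.$$
Thus $\|Q_{\Pi f}-f\|_\infty\le(1+\sqrt{M_0})\|Q_\theta-f\|_\infty$ for every $\theta$. Take $\theta_k^*=\Pi Q_{(k)}$. The last bound follows from (3) and (S3). ∎

Let $t_k$ be the first time in block $k$, and define
$$Y_k=\|\theta_{t_k}-\theta_k^*\|^2/\rho_k^2,\qquad x_k=8B_k\alpha_k(1+H/\rho_k).$$
By (S2) and $\lambda_k\ge1$,
$$B_kx_k\le8c,\qquad x_k^2\le64c\,\alpha_k/\lambda_k.\tag{11}$$
Let $\mathbb E_t$ denote expectation given $X_0,A_0,\dots,X_t,A_t$. These variables determine $\theta_t$.

**Lemma 5.** If $Y_k\le1/4$, then $\|\theta_t-\theta_k^*\|\le\rho_k$ for $t_k\le t\le t_{k+1}$, and
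$$|Y_{k+1}-Y_k|\le3x_k,\qquad \mathbb E_{t_k}[Y_{k+1}-Y_k]\le-\alpha_k(Y_k-110c).$$

*Proof.* Drop the index $k$, shift time so that $t_k=0$, and put $z_t=\theta_t-\theta^*$.

*Step 1: the iterate moves little.* By (S1), $\eta\le\rho$. If $\|z_t\|\le\rho$, then $Q_{\theta_t}$ takes values in $[-2\rho,H+2\rho]$. By (P3), the correction (7) then lies in $[0,H+4\rho]$. Therefore
$$|\Delta_t|\le1+2(H+4\rho)\le G:=8(H+\rho).$$
Since $B\alpha G=x\rho$ and $x\le1/2$, induction gives $\|z_t-z_0\|\le x\rho$ and $\|z_t\|\le\rho$ for $0\le t\le B$.

*Step 2: one update.* Let $e_t=\phi_t^Tz_t$ and $v_t=\mathbb E_t(\phi_{t+1}^Tz_t)^2$. Evaluating all functions at $(X_t,A_t)$,
$$\mathbb E_t\Delta_t=\mathbf TQ_{\theta_t}-Q_{\theta_t}=(\mathbf TQ_{\theta_t}-\mathbf TQ_{\theta^*})+(\mathbf TQ_{\theta^*}-Q_{\theta^*})-e_t.$$
The second bracket is at most $2\eta$ in absolute value, by Lemmas 3 and 4.

For the first bracket, note that $\|Q_{\theta_t}-Q_{\theta^*}\|_\infty\le\rho=\tau/\Lambda$. So (P1) applies at $X_{t+1}$, with exactly the distribution from which $A_{t+1}$ is drawn. By Jensen's inequality, the first bracket is at most $(1-\frac1{2H})\sqrt{v_t}$ in absolute value.

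Using $2|e_t|\sqrt{v_t}\le e_t^2+v_t$ and $4\eta|e_t|\le e_t^2/(2H)+8H\eta^2$, we obtain
$$\mathbb E_t\|z_{t+1}\|^2-\|z_t\|^2\le\alpha\Big[-e_t^2+\big(1-\tfrac1{2H}\big)v_t+8H\eta^2\Big]+\alpha^2G^2.\tag{12}$$

*Step 3: telescoping.* Let $s_t=(\phi_t^Tz_0)^2$. By Step 1, $|e_t^2-s_t|\le2x\rho^2$ and $|v_t-\mathbb E_ts_{t+1}|\le2x\rho^2$. Summing (12) over $0\le t<B$,
$$\mathbb E_0\|z_B\|^2-\|z_0\|^2\le\alpha\,\mathbb E_0\Big[s_B-s_0-\frac1{2H}\sum_{t=1}^Bs_t\Big]+\alpha B\big(4x\rho^2+8H\eta^2+\alpha G^2\big).$$
The behavior in the block is $\epsilon$-soft. Applying (1) $\lceil4H\rceil$ times gives $\mathbb E_0\sum_{t=1}^Bs_t\ge4H\|z_0\|^2$. Also $s_B\le\|z_0\|^2$. So the first term on the right is at most $-\alpha\|z_0\|^2$.

By (11), (S1), (S2) and $B\le5HM_k$,
$$4Bx\le32c,\qquad 8BH\eta^2/\rho^2\le160c^2,\qquad B\alpha G^2/\rho^2\le64c.$$
Hence $Y'=\|z_B\|^2/\rho^2$ satisfies $\mathbb E_0[Y'-Y_k]\le-\alpha(Y_k-100c)$. Step 1 also gives $|Y'-Y_k|\le2x$.

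*Step 4: the next target.* The center moves by at most $2c\alpha\rho$, and $(1-c\alpha)\rho\le\rho_{k+1}\le\rho$ by (S3). Since $Y'\le1$, we get $|\sqrt{Y_{k+1}}-\sqrt{Y'}|\le4c\alpha$. Therefore $|Y_{k+1}-Y'|\le10c\alpha\le x$, and both claims follow. ∎

## B Proof of Proposition 1

By (S1) and Lemma 4, $Y_0\le1/16$. Let $\mathcal I=(1/16,1/4]$.

Suppose $Y$ first exceeds $1/4$ at index $n$, and let $j-1$ be the last earlier index with $Y_{j-1}\le1/16$. By Lemma 5 and (11), $Y_j\le1/8$. Moreover $Y_k\in\mathcal I$ for $j\le k<n$. It therefore suffices to bound, for each fixed $j$, the probability that $Y_j\le1/8$ and that the first value of $(Y_k)_{k\ge j}$ outside $\mathcal I$ exceeds $1/4$.

Put $\vartheta=16\lambda_j$. If $k\ge j$ and $Y_k\in\mathcal I$, the drift in Lemma 5 is at most $-\alpha_k/32$. Hoeffding's lemma and (11) give
$$\mathbb E_{t_k}e^{\vartheta(Y_{k+1}-Y_k)}\le\exp\Big(-\frac{\vartheta\alpha_k}{32}+\frac92\vartheta^2x_k^2\Big)\le\exp\Big(\vartheta\alpha_k\big(4608c-\tfrac1{32}\big)\Big)\le1.$$
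So $e^{\vartheta Y_k}$, started at $j$ and stopped on leaving $\mathcal I$, is a nonnegative supermartingale. The probability in question is at most $e^{-\vartheta/8}=\delta^2/(j+3)^2$. Summing over $j$ shows that, with probability at least $1-\delta$, $Y_k\le1/4$ for all $k$.

On this event, Lemmas 4 and 5 give $\|Q_{\theta_t}-Q_{(k)}\|_\infty\le2\rho_k$ throughout block $k$. By (3), $\|Q_{(k)}-Q^*_{\epsilon_k}\|_\infty\le2H\tau_k$. This proves the first bound.

Let $\mathbf T^{\pi_t}$ be the evaluation operator of $\pi_t$. By (P3) and Lemma 3,
$$\mathbf T^{\pi_t}Q_{\theta_t}\ge\mathbf T_{\tau_k,\epsilon_k}Q_{\theta_t}\ge Q_{(k)}-2\rho_k\ge Q_{\theta_t}-4\rho_k.$$
Iterating the monotone operator $\mathbf T^{\pi_t}$ gives
$$Q^{\pi_t}\ge Q_{\theta_t}-4H\rho_k\ge Q^*_{\epsilon_k}-8H\tau_k.$$
Since $\pi_t$ is $\epsilon_k$-soft, also $Q^{\pi_t}\le Q^*_{\epsilon_k}$. ∎

## C Proofs of Theorems 1 and 2

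**Proof of Theorem 1.** Take $M_k=M$ and let $\tilde\rho_k=R\sqrt{\psi(k+k_0)/\psi(k_0)}$. Since $\psi$ decreases on $[3,\infty)$, $\tilde\rho_k$ decreases from $R$. Condition (S1) holds by (5).

For (S2), we have $\rho_k\ge\tilde\rho_k$ and $H\le R$, so $1+H/\rho_k\le2R/\tilde\rho_k$. Also $\alpha_k\lambda_k\le\bar\alpha\,\psi(k+k_0)$. The left side of (S2) is therefore at most $4\bar\alpha B^2\psi(k_0)\le c$.

For (S3), the inequality $\psi(n+1)/\psi(n)\ge n/(n+1)$ gives
$$\tau_k-\tau_{k+1}\le\frac{\Lambda\tilde\rho_k}{k+k_0}\le\frac{\Lambda\rho_k\alpha_k}{\bar\alpha}=\frac{c\alpha_k\rho_k}{H\sqrt M}.$$

By minimality of $k_0$, $\psi(k_0)\ge c/(8\bar\alpha B^2)$. For $t$ in block $k$ we have $k\le t$ and $k+k_0\ge t/B$. Hence
$$\tilde\rho_k^2\le\frac{8\bar\alpha B^3R^2}{c}\cdot\frac{\log((t+k_0)/\delta)}t.$$
Substitute $\bar\alpha=\Lambda H\sqrt M/c$ and $B\le5HM$, and apply Proposition 1. ∎

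**Proof of Theorem 2.** Let $\epsilon_0=1$ and $\tau_0=4\Lambda(\|\theta_0\|+H\sqrt{M(1)})$. Set $\tau_k=\tau_0\epsilon_k$ and $M_k=M(\epsilon_k)$. Define $\alpha_k$ by equality in (S2) and $\epsilon_{k+1}$ by equality in (S3). Then $\epsilon_k-\epsilon_{k+1}\le c\alpha_k\epsilon_k$, so every $\epsilon_k$ is positive, and $M_k<\infty$ by Lemma 1.

If $\epsilon_k$ had a positive limit, then $M_k$ and $1/\rho_k$ would be bounded. The decrements $\epsilon_k-\epsilon_{k+1}$ would be at least a constant times $1/\lambda_k$, which is not summable. So $\epsilon_k\to0$ and $\tau_k\to0$. Proposition 1 and $\|Q^*_{\epsilon_k}-Q^*\|_\infty\le2H^2\epsilon_k$ finish the proof. ∎

## D Proof of Theorem 3

It suffices to check (P1)–(P3) for (6). Let $p=\Gamma_\tau(q)$. Then $F_\tau(q)\ge\min_aq_a$ and $\langle p,q\rangle-F_\tau(q)=u\,\mathrm{KL}(p\,\|\,\mathrm{Unif})\ge0$, which gives (P3). Also $|\partial_uF_\tau|=\mathrm{KL}(p\,\|\,\mathrm{Unif})\le\log|\mathcal A|\le D$, and $F_\tau\to\max$ as $\tau\to0$. This gives (P2).

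For (P1), let $e=q'-q$ with $\|e\|_\infty\le\tau/\Lambda=u/(2\sqrt H)$. Let $\bar e$ and $s$ be the mean and standard deviation of $e$ under $p$. Then
$$F_\tau(q')-F_\tau(q)=\bar e+u\log\mathbb E_p\exp\big((e-\bar e)/u\big).$$
Since $\exp(x)\le1+x+x^2$ for $|x|\le1$, the last term lies between $0$ and $s^2/u\le s/(2\sqrt H)$. By Cauchy–Schwarz,
$$|F_\tau(q')-F_\tau(q)|\le\sqrt{1+\tfrac1{4H}}\ \|e\|_p\le\beta\|e\|_p.\qquad∎$$

## E Proof of Theorem 4

The notation of this section is local to it.

**Step 1: the MDP.** Let $\nu=1-\gamma$, $g=\nu^{3/4}$, $b=(1,2,3)/6$ and $v=(1,-9,8)$. The states are $1,2,3$ and the actions are $0,1$. Each next state is drawn from $b$, independently of the past. With $\mathbf e_x$ the standard basis vectors, set
$$\phi(x,a)=b+\sqrt\nu\,(\mathbf e_x-b)-a\,g\,v,\qquad r(x,a)=\phi(x,a)^T\mathbf e_1.$$
For small $\nu$, each $\phi(x,a)$ is a probability vector. So $\|\phi\|\le1$, $r\in[0,1]$, and the constants are in the span. Every $Q^\pi$ equals $r$ plus a constant and is therefore in the span. The three vectors $\phi(x,0)$ are independent, so Assumption 1 holds. Action $1$ loses reward $g$ in every state, and always playing it is the worst policy.

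Define $z$ by $\theta=\mathbf e_1+\gamma H(b_1\mathbf 1-gz)$, and put $w=2z-\mathbf 1$ and $y=v^Tw$. Since $v^T\mathbf 1=0$,
$$Q_\theta(x,1)-Q_\theta(x,0)=g\big(\tfrac12\gamma\nu^{-1/4}y-1\big)\quad\text{for all }x.\tag{13}$$

**Step 2: a limiting system.** Consider
$$\dot w_i=i(\sigma-w_i),\qquad i=1,2,3,\tag{14}$$
where $\sigma=\operatorname{sgn}y$ if $y\ne0$, and $\sigma\in[-1,1]$ is arbitrary if $y=0$. The system is symmetric under $w\mapsto-w$.

Let $S$ be the compact set of $w$ with $y=0$ for which $u=\mathbf 1-w$ satisfies
$$u_1,u_3\in[1,2],\qquad 8u_3-u_1\ge14+\tfrac1{32}.$$
On $S$ we have $9u_2=u_1+8u_3$. So $\|w\|_\infty\le1$, and for every $\sigma\in[-1,1]$,
$$\dot y=8u_3-u_1-7(1-\sigma)\ge\tfrac1{32}.$$
A solution starting at $\mathbf 1-u\in S$ therefore enters $\{y>0\}$ at once. With $\vartheta=e^{-s}$, it follows
$$w_i(s)=1-u_i\vartheta^i,\qquad y(s)=\vartheta(1-\vartheta)(8u_3\vartheta-u_1)$$
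until it returns to $y=0$, at $\vartheta=u_1/(8u_3)\in[\frac1{16},\frac14]$. At that time $u^+=\mathbf 1+w$ satisfies
$$u_1^+,u_3^+\in(1,2),\qquad 8u_3^+-u_1^+=14+u_1\vartheta(1-\vartheta)\ge14+\tfrac3{64}.$$
So the solution reaches the relative interior of $-S$ at a time in $[\log4,\log16]$. By symmetry it then crosses into $\{y<0\}$.

**Step 3: robustness.** Call a continuous path $w$ on $[0,3]$ an *$h$-solution* if
$$w_i(s)=w_i(0)+\int_0^si(\sigma-w_i)\,ds'+E_i(s),$$
where $|E_i|\le h$, $\sigma(\cdot)\in[-1,1]$, and $|\sigma-\operatorname{sgn}y|\le h$ whenever $|y|\ge h$. If $w(0)\in S$, variation of constants gives
$$\|w(s)\|_\infty\le1+2h.\tag{15}$$
This bound also holds for paths defined on a shorter interval.

We claim that for some $h\in(0,\frac12)$, every $h$-solution starting in $S$ reaches $-S$ at a time $s^*\in[1.33,2.83]$, with $y\ge h$ on $[0.05,s^*-0.05]$.

Otherwise, take counterexamples with $h\to0$. By (15), the Arzelà–Ascoli theorem, and weak-* compactness of the inputs $\sigma$, a subsequence converges uniformly to a solution of (14) starting in $S$. By Step 2, this solution has $y>0$ until a time in $[\log4,\log16]$, when $y$ changes sign in the relative interior of $-S$. Uniformly close continuous paths then have the claimed property for small $h$, a contradiction.

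Fix such an $h$, set $\epsilon_0=h/2$, and choose $\theta_0$ so that $w_0\in S$.

**Step 4: SARSA produces $h$-solutions.** Let $\xi_t=\mathbf e_{X_t}-b$, $d_t=\phi_t-b$, and $p_t=\mathbb E_tA_{t+1}$. Let $\Xi=\operatorname{diag}(b)-bb^T$, the covariance of $\xi_t$ for $t\ge1$. In the variable $z$, the SARSA update is
$$z_{t+1}=z_t+\alpha_t\phi_t\big[(\gamma\phi_{t+1}-\phi_t)^Tz_t-g\,\xi_{t+1}^T\mathbf e_1+\nu A_{t+1}\big].$$
Since $d_t=\sqrt\nu\,\xi_t+O(\nu^{3/4})$,
$$\phi_t(\gamma\phi_{t+1}-\phi_t)^T=b(d_{t+1}-d_t)^T-\nu bb^T+\nu(\xi_t\xi_{t+1}^T-\xi_t\xi_t^T)+O(\nu^{5/4}).$$
Let $T^*$ be the first time that $\|w_t\|_\infty>3$. For $t<T^*$,
$$z_{t+1}=z_t+\alpha_t\nu\big[\operatorname{diag}(b)(p_t\mathbf 1-z_t)+O(\nu^{1/4})\big]+\alpha_tN_t,\tag{16}$$
with an absolute implied constant, where
$$N_t=b(d_{t+1}-d_t)^Tz_t+\nu(\Xi-\xi_t\xi_t^T)z_t+\nu\xi_t\xi_{t+1}^Tz_t-g\,\phi_t\xi_{t+1}^T\mathbf e_1+\nu(A_{t+1}-p_t)b.$$

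Before $T^*$, $\|z_{t+1}-z_t\|=O(\alpha_t)$. Summation by parts bounds the weighted partial sums of the first term of $N_t$ by $O(\alpha_0+\sum\alpha_t^2)$. At the same cost, $z_t$ can be replaced by $z_{t-1}$ in the second term, which makes it a martingale difference. The last three terms are already bounded martingale differences. By Doob's inequality, $\sup_{n\le T^*}\|\sum_{t<n}\alpha_tN_t\|$ is as small as we like with probability at least $1-\delta$, provided $\sum\alpha_t^2$ is small enough. Work on this event.

Place $w_t$ at time $s_t=\frac\nu6\sum_{j<t}\alpha_j$, interpolate linearly, and let $\sigma=2p_t-1$ on $[s_t,s_{t+1})$. Choose first $\nu$ and then $\sum\alpha_t^2$ small. By (16), the error $E$ is at most $h$ on every window of length at most $3$ before $T^*$.

If $|y(s)|\ge h$ and $s\in[s_t,s_{t+1})$, then $y_t$ has the same sign and $|y_t|\ge h/2$. By (13), the two estimates then differ by at least $g$, with the sign of $y_t$. The hypothesis on the action rule gives $|\sigma-\operatorname{sgn}y|\le h$.

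By (15), $T^*$ is not reached in a window that starts in $\pm S$. So Step 3 applies repeatedly, and $w$ alternates forever between the disjoint compact sets $S$ and $-S$. Thus $\theta_t$ does not converge. In each full cycle, $y\ge h$ for a fraction at least $1.23/(1.33+2.83)>1/4$ of the time. At those times action $1$ is greedy in every state, by (13). ∎

## F Proof of Theorem 5

Suppose $\mathbf TQ_{\theta^*}=Q_{\theta^*}$. The derivative of $\mu_\theta$ then multiplies a zero residual. With $e=\phi^Tz$ and $\mu=\mu_{\theta^*}$, the Jacobian $J$ of $\bar g$ at $\theta^*$ therefore satisfies
$$z^TJz=\mathbb E_\mu\big[e\,(\gamma\mathsf P\tilde e-e)\big],\qquad \tilde e(x)=\sum_a\partial_aF(Q_{\theta^*}(x,\cdot))\,e(x,a).\tag{17}$$
Shift invariance of $\Gamma$ gives $F(q+s\mathbf 1)=F(q)+s$, and hence $\sum_a\partial_aF=1$.

**(a)** By Cauchy–Schwarz, $\tilde e(x)^2\le\chi(q)\|e(x,\cdot)\|^2_{\Gamma(q)}$ with $q=Q_{\theta^*}(x,\cdot)$. Let $\bar\chi$ be the largest value of $\chi(q)$ over the finitely many states. Stationarity of $\mu$ gives $\mathbb E_\mu(\mathsf P\tilde e)^2\le\bar\chi\,\mathbb E_\mu e^2$. So $z^TJz\le(\gamma\sqrt{\bar\chi}-1)\mathbb E_\mu e^2<0$ for $z\ne0$.

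**(b)** Let the states be the words over $\mathcal A$ of length less than $n$. Action $a$ earns $q_a$ and appends the letter $a$, except that words of length $n-1$ lead to the empty word.

Suppose $\mathbf TQ=Q$. Backward induction on the length shows that $Q(x,\cdot)=q+s_j\mathbf 1$ on words of length $j$, where $s_j=\gamma(F(q)+s_{j+1})$ with indices modulo $n$. This system has a unique solution. So $\mathbf T$ has a unique fixed point, and its policy is $\Gamma(q)$ in every state. With features spanning all functions, it gives the unique zero of $\bar g$.

Write $\chi=\chi(q)$ and $\varrho_a=\partial_aF(q)/\Gamma(q)(a)$. Under $\Gamma(q)$, $\varrho$ has mean $1$ and second moment $\chi$. Define
$$e(a_1\cdots a_{j-1},\,a_j)=\chi^{-j/2}\prod_{i=1}^j\varrho_{a_i},\qquad 1\le j\le n.$$
Each level $j$ has $\mu$-probability $1/n$, and $e^2$ has conditional mean $1$ on it. On levels $j<n$ we have $\mathsf P\tilde e=\sqrt\chi\,e$. On level $n$ we have $\mathsf P\tilde e=\sqrt\chi$, and $e$ has conditional mean $\chi^{-n/2}>0$. So the right side of (17) is at least $\gamma\sqrt\chi\,(n-1)/n-1$, which is positive for large $n$.

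Take $e$ as the first feature, and complete it to a basis with functions of sufficiently small norm. By (17), $\operatorname{tr}J>0$, so $J$ has an eigenvalue with positive real part. A common rescaling of the features ensures $\|\phi\|\le1$.

**(c)** For $|y|\le1$, the vector $q=(y,0,\dots,0)$ is a shift of a vector in $[0,1]^{\mathcal A}$, so $\chi(q)\le\gamma^{-2}$. We have $\partial_1F=p+yp'$, and the other partial derivatives sum to $1-p-yp'$. By Cauchy–Schwarz,
$$\chi(q)\ge\frac{(p+yp')^2}p+\frac{(1-p-yp')^2}{1-p}=1+\frac{(yp')^2}{p(1-p)}.$$
Hence $|p'(y)|\le\kappa/(2|y|)$, where $\kappa=\sqrt2/(\gamma\sqrt H)$.

Let $K$ be the Lipschitz constant of $p$, which we may assume is finite. Then $2Ks\ge1/2$, so $1/(8K)\le s$. Splitting the integral of $p'$ at $|y|=1/(8K)$ gives
$$\tfrac12\le p(s)-p(-s)\le\tfrac14+\kappa\log(8Ks).$$
Therefore $8Ks\ge e^{1/(4\kappa)}\ge e^{\gamma\sqrt H/6}$. ∎
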